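# Covariance completion by alternating minimization: a short convergence proof via the duality gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Partially known state statistics of a linear system can be completed by minimizing a logarithmic barrier plus a nuclear norm. Zare, Chen, Jovanović, and Georgiou solve this problem with an alternating minimization algorithm (AMA) and show that a fixed step-size yields the rate $O(1/k)$. We give a short, self-contained proof of their theorem. One identity for the duality gap both bounds the iterates and measures the progress of a step, and a telescoping sum finishes the argument. No Lipschitz estimate, contraction lemma, or proximal gradient theory is needed. We recover the original statement with its constants, and we admit step-sizes that are larger by a factor exponential in the number of states. We also include a short proof of the accompanying bounds on the number of input channels.

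## I. Introduction

Linear models with stochastic forcing are a tractable substitute for complex physical systems such as turbulent flows. Typically the dynamics are known, the forcing is not, and only some state correlations have been measured. Zare, Chen, Jovanović, and Georgiou [1] proposed to fill in the missing correlations so that few input channels suffice to explain them. They related the number of channels to the signature of a matrix, relaxed the problem to a convex one, and applied Tseng's AMA [2]. Our subject is their main theorem [1, Section IV-E]: for an explicit range of fixed step-sizes, the iterates stay uniformly positive definite and the dual objective converges at the rate $O(1/k)$.

The difficulty is that the dual objective contains a log-determinant, whose gradient is unbounded near the boundary of its domain. The proof in [1], which builds on [3], first identifies AMA with a proximal gradient method. It then bounds a Hessian, proves a contraction property through a Jacobian estimate, and derives coupled upper and lower eigenvalue bounds for the iterates. The rate is finally imported from proximal gradient theory.

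The same difficulty has been addressed in related settings. Self-concordance gives an ergodic rate for a damped proximal gradient method [4]. Fixed step-sizes are treated in [5, Proposition 1], assuming compact sublevel sets, a Lipschitz gradient on those sets, and a coercive regularizer. Compactness and coercivity can fail for the dual problem considered here. Closest to our estimates is the analysis of a line-search method in [6, Lemma 3.3 and Remark 3.6]. There, a primal feasible point is used to bound the largest eigenvalue on a dual level set, then the smallest eigenvalue, and then the search direction.

Herein, we work directly with the Lagrangian. Its excess over the dual objective is a sum of explicit nonnegative terms, as is well known in determinant maximization [7]. At a feasible covariance, this identity gives the only eigenvalue bound that we need. At the current iterate, it gives the three-point inequality familiar from [8]. Neither the identity nor the telescoping of that inequality is new. Our contribution is the direct passage from one to the other, which replaces all the intermediate results listed above.

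The paper is organized as follows. In Section II, we prove the signature bounds and recall the completion problem. In Section III, which does not use those bounds, we establish convergence and recover the constants of [1]. Section IV contains closing remarks, and the two lemmas are proved in the appendix.

## II. State covariances and model complexity

Let $X\succ0$ be the steady-state covariance of $\dot x=Ax+Bu$, where $A\in\mathbb C^{n\times n}$ is Hurwitz, $B\in\mathbb C^{n\times m}$, and $u$ is a zero-mean stationary input. By [9], there is an $H\in\mathbb C^{n\times m}$ such that

$$
Z:=-(AX+XA^*)=BH^*+HB^*. \tag{1}
$$

### A. Signature and the number of input channels

Let $\pi(Z)$ and $\nu(Z)$ count the positive and negative eigenvalues of $Z$, and let $\mu(A)$ be the largest geometric multiplicity of an eigenvalue of $A$. The next statement collects Propositions 1–3 of [1]. Its first part is also known as the formula for the Hermitian rank [10], and the kernel argument below is familiar from proofs of the Graham–Pollak theorem.

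**Proposition 1.** *Every Hermitian $Z$ satisfies*

$$
\min\{\operatorname{rank}S \mid Z=S+S^*\}=\max\{\pi(Z),\nu(Z)\}.
$$

*For $Z$ in (1), we have $\nu(Z)\le m$ and $\mu(A)\le\pi(Z)\le m$.*

*Proof.* If $Z=S+S^*$, then $v^*Zv=0$ on $\ker S$. Hence $S$ is injective on every subspace on which $Z$ is definite, and $\operatorname{rank}S\ge\max\{\pi,\nu\}$. Conversely, use the spectral theorem to write $Z=PP^*-QQ^*$, padding with zeros so that both factors have $\max\{\pi,\nu\}$ columns. Then $S=\frac12(P+Q)(P-Q)^*$ attains the bound.

In (1), the choice $S=BH^*$ gives $\pi,\nu\le m$. If $A^*v=\lambda v$ with $v\ne0$, then $v^*Zv=-2(\operatorname{Re}\lambda)\,v^*Xv>0$. Thus $Z$ is positive definite on each eigenspace of $A^*$, and $\pi\ge\mu(A)$. ∎

### B. The completion problem

Let $\mathbb H^n$ denote the Hermitian matrices with inner product $\langle M,N\rangle=\operatorname{trace}(MN)$. Inner products of pairs are summed over the two components. We write $\|\cdot\|_F$, $\|\cdot\|_2$, and $\|\cdot\|_*$ for the Frobenius, spectral, and nuclear norms. The last two are dual to each other.

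The data are an output matrix $C\in\mathbb C^{p\times n}$, a symmetric zero-one matrix $E$ that marks the measured correlations, and their values $G\in\mathbb H^p$. With $\circ$ denoting the entrywise product, set

$$
\mathcal A_1(X)=AX+XA^*,\qquad \mathcal A_2(X)=(CXC^*)\circ E .
$$

For $\gamma>0$, the problem posed in [1] is

$$
\begin{aligned}
\underset{X\succ0,\;Z\in\mathbb H^n}{\text{minimize}}\quad & J_p(X,Z):=-\log\det X+\gamma\|Z\|_*\\
\text{subject to}\quad & R(X,Z):=\big(\mathcal A_1(X)+Z,\ \mathcal A_2(X)-G\big)=0 .
\end{aligned}\tag{CC}
$$

The adjoint of $\mathcal A=(\mathcal A_1,\mathcal A_2)$ acts on $Y=(Y_1,Y_2)\in\mathbb H^n\times\mathbb H^p$ by

$$
\mathcal A^\dagger(Y)=A^*Y_1+Y_1A+C^*(E\circ Y_2)\,C .
$$

We denote by $\sigma$ the largest singular value of $\mathcal A$, which is also that of $\mathcal A^\dagger$, and by $\sigma_1$ that of $\mathcal A_1$.

## III. Alternating minimization for the completion problem

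### A. The dual problem and the gap identity

The augmented Lagrangian of (CC) and the dual objective are

$$
\begin{aligned}
\mathcal L_\rho(X,Z;Y)&=J_p(X,Z)+\langle Y,R(X,Z)\rangle+\tfrac\rho2\|R(X,Z)\|_F^2,\\
J_d(Y)&=\log\det\mathcal A^\dagger(Y)-\langle G,Y_2\rangle+n .
\end{aligned}
$$

We call $Y$ *dual feasible* if $\mathcal A^\dagger(Y)\succ0$ and $\|Y_1\|_2\le\gamma$. The dual problem is to maximize $J_d$ over such $Y$. As in [1], we assume that it has a solution.

Let $h(t)=t-1-\log t$ for $t>0$. This function is nonnegative and vanishes only at $t=1$.

**Proposition 2.** *Let $X\succ0$, let $Z\in\mathbb H^n$, and let $Y$ be dual feasible. If $\lambda_1,\dots,\lambda_n$ are the eigenvalues of $X^{1/2}\mathcal A^\dagger(Y)X^{1/2}$, then*

$$
\mathcal L_0(X,Z;Y)-J_d(Y)=\sum_{i=1}^n h(\lambda_i)+\Big(\gamma\|Z\|_*+\langle Y_1,Z\rangle\Big). \tag{2}
$$

*Both the sum and the term in parentheses are nonnegative.*

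*Proof.* The identity follows from the definitions, because

$$
\sum_i h(\lambda_i)=\langle Y,\mathcal A(X)\rangle-n-\log\det X-\log\det\mathcal A^\dagger(Y).
$$

The term in parentheses is nonnegative since $|\langle Y_1,Z\rangle|\le\|Y_1\|_2\|Z\|_*$. ∎

### B. The algorithm

Starting from a dual feasible $Y^0$, AMA with step-size $\rho>0$ performs the updates

$$
\begin{aligned}
X^{k+1}&=\mathcal A^\dagger(Y^k)^{-1},\\
Z^{k+1}&=\operatorname*{argmin}_Z\ \mathcal L_\rho(X^{k+1},Z;Y^k),\\
Y^{k+1}&=Y^k+\rho\,R(X^{k+1},Z^{k+1}).
\end{aligned}\tag{3}
$$

By (2), the first update minimizes $\mathcal L_0$ over $X$. The second minimizes a strongly convex function and is therefore well defined.

### C. Convergence analysis

Fix any feasible point $(\hat X,\hat Z)$ of (CC). Such a point exists under our assumption, as Section III-D shows. Define

$$
\delta=J_p(\hat X,\hat Z)-J_d(Y^0),\qquad r=\mathrm e^{1+\delta}\|\hat X\|_F . \tag{4}
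$$

The initial gap $\delta$ is nonnegative by (2). Our first lemma says that the covariance iterate is bounded as long as the dual objective has not fallen below its initial value.

**Lemma 1.** *If $Y$ is dual feasible and $J_d(Y)\ge J_d(Y^0)$, then $\mathcal A^\dagger(Y)^{-1}\preceq \mathrm e^{1+\delta}\hat X$. In particular, $\|\mathcal A^\dagger(Y)^{-1}\|_F\le r$.*

Our second lemma says that a step from such a point is too short to leave the domain, and it quantifies the progress made.

**Lemma 2.** *Let $0<\rho\le1/(3\sigma^2r^2)$, and let $Y$ be dual feasible with $\|\mathcal A^\dagger(Y)^{-1}\|_F\le r$. Then its successor $Y^+$ under (3) is dual feasible, and every dual feasible $W$ satisfies*

$$
2\rho\,\big(J_d(W)-J_d(Y^+)\big)\le\|W-Y\|_F^2-\|W-Y^+\|_F^2 . \tag{5}
$$

Each lemma supplies the hypothesis of the other, which gives the convergence result.

**Theorem 3.** *Let $0<\rho\le1/(3\sigma^2r^2)$. Then all iterates $Y^k$ are dual feasible, $J_d(Y^k)$ is nondecreasing, and $X^{k+1}\preceq\mathrm e^{1+\delta}\hat X$. For every dual solution $\bar Y$, the distance $\|Y^k-\bar Y\|_F$ is nonincreasing and*

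$$
0\le J_d(\bar Y)-J_d(Y^k)\le\frac{\|Y^0-\bar Y\|_F^2}{2\rho k},\qquad k\ge1. \tag{6}
$$

*Moreover, $Y^k$ converges to a dual solution.*

*Proof.* Suppose that $Y^k$ is dual feasible and $J_d(Y^k)\ge J_d(Y^0)$, as is true for $k=0$. By Lemma 1, the bound on $X^{k+1}$ holds and Lemma 2 applies. Thus $Y^{k+1}$ is dual feasible, and (5) with $W=Y^k$ gives $J_d(Y^{k+1})\ge J_d(Y^k)$. This completes the induction.

Now take $W=\bar Y$. The left side of (5) is nonnegative, so the distance to $\bar Y$ does not increase. Summing over the first $k$ steps gives

$$
2\rho k\,\big(J_d(\bar Y)-J_d(Y^k)\big)\le2\rho\sum_{j=1}^k\big(J_d(\bar Y)-J_d(Y^j)\big)\le\|Y^0-\bar Y\|_F^2 .
$$

Finally, the bounded sequence $Y^k$ has a cluster point $Y^\infty$. This point is dual feasible because $\mathcal A^\dagger(Y^k)\succeq\mathrm e^{-1-\delta}\hat X^{-1}$, and it is optimal by (6). Hence $\|Y^k-Y^\infty\|_F$ is nonincreasing. It tends to zero along a subsequence, so it tends to zero. ∎

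### D. Comparison with the original constants

It remains to check that Theorem 3 covers every step-size allowed in [1]. Let $\bar Y$ be a dual solution and let $\bar X=\mathcal A^\dagger(\bar Y)^{-1}$. The constants of [1, Lemma 4] are

$$
\begin{aligned}
\beta&=\sigma\|Y^0-\bar Y\|_F+\|\mathcal A^\dagger(\bar Y)\|_2,\\
\alpha&=\det\mathcal A^\dagger(Y^0)\;\beta^{1-n}\,\mathrm e^{-\langle G,Y_2^0\rangle-c},
\qquad c=\gamma\sqrt n\,\sigma_1\operatorname{trace}\bar X .
\end{aligned}
$$

The rate is asserted there for $\rho\le\min\{2\alpha^4/(\beta^2\sigma^2),\ \alpha^2/\sigma^2\}$. Only the first restriction is needed.

**Corollary 4 (the convergence theorem of [1]).** *If $0<\rho\le2\alpha^4/(\beta^2\sigma^2)$, then*

$$
\alpha I\preceq\mathcal A^\dagger(Y^k)\preceq\beta I\qquad\text{for all }k\ge0,
$$

*the rate (6) holds, and $Y^k$ converges to a dual solution.*

*Proof.* Stationarity of $J_d$ in $Y_2$ at $\bar Y$ gives $\mathcal A_2(\bar X)=G$. We may therefore take $\hat X=\bar X$ and $\hat Z=-\mathcal A_1(\bar X)$ in (4). Since $\gamma\|\hat Z\|_*\le\gamma\sqrt n\,\sigma_1\|\bar X\|_F\le c$, we have $J_d(Y^0)\le\log\det\bar X^{-1}+c-\delta$. All eigenvalues of $\bar X^{-1}$ are at most $\beta$, and the smallest is $1/\|\bar X\|_2$. Hence

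$$
\alpha=\beta^{1-n}\mathrm e^{J_d(Y^0)-n-c}\le\mathrm e^{-n-\delta}\beta^{1-n}\det\bar X^{-1}\le\frac{\mathrm e^{-n-\delta}}{\|\bar X\|_2}. \tag{7}
$$

It follows that $\alpha/\beta\le\mathrm e^{-n}$ and $\alpha r\le\sqrt n\,\mathrm e^{1-n}$, so

$$
\frac{2\alpha^4}{\beta^2}\le\frac{2n\,\mathrm e^{2-4n}}{r^2}\le\frac{2}{\mathrm e^{2}r^2}<\frac1{3r^2}. \tag{8}
$$

Thus Theorem 3 applies. Together with (7), it gives $\mathcal A^\dagger(Y^k)\succeq\mathrm e^{-1-\delta}\bar X^{-1}\succeq\alpha I$. It also gives $\|\mathcal A^\dagger(Y^k)\|_2\le\sigma\|Y^k-\bar Y\|_F+\|\mathcal A^\dagger(\bar Y)\|_2\le\beta$. ∎

If the dual solution is unique, the limit $Y^\infty$ equals $\bar Y$. Otherwise, convergence to $\bar Y$ in [1] must be read as convergence to some solution: unmeasured entries of $Y_2$, for instance, do not affect $J_d$. In either case, strict concavity of $\log\det$ forces $\mathcal A^\dagger(Y^\infty)=\mathcal A^\dagger(\bar Y)$, and therefore $X^k\to\bar X$.

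## IV. Concluding remarks

The convergence of AMA for covariance completion follows from the gap identity (2) and the definition of the updates. The argument also improves the step-size rule in two ways. By (8), the threshold in Theorem 3 with $\hat X=\bar X$ is at least $\mathrm e^{4n-2}/(6n)$ times that of [1]. In addition, a valid step-size can be computed from any positive definite completion of the data, whereas $\alpha$ and $\beta$ depend on the unknown solution. Like the theorem of [1], our result concerns fixed step-sizes. We make no claim about the Barzilai–Borwein variant used in the experiments there.

## Appendix

### Proof of Lemma 1

Since $R(\hat X,\hat Z)=0$, the left side of (2) at $(\hat X,\hat Z;Y)$ equals $J_p(\hat X,\hat Z)-J_d(Y)\le\delta$. Each eigenvalue $\lambda$ of $\hat X^{1/2}\mathcal A^\dagger(Y)\hat X^{1/2}$ therefore satisfies

$$
-1-\log\lambda\le h(\lambda)\le\delta .
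$$

Thus $\lambda\ge\mathrm e^{-1-\delta}$, which gives $\mathcal A^\dagger(Y)^{-1}\preceq\mathrm e^{1+\delta}\hat X$. The second claim follows because the Frobenius norm is monotone on positive semidefinite matrices. ∎

### Proof of Lemma 2

Let $X=\mathcal A^\dagger(Y)^{-1}$ and $Z$ be the primal updates, and let $D=Y^+-Y=\rho R(X,Z)$.

*The $Z$-update.* The matrix $Z$ minimizes

$$
\big(\gamma\|Z\|_*+\langle Y_1,Z\rangle\big)+\tfrac\rho2\|R(X,Z)\|_F^2 . \tag{9}
$$

The optimality condition states that $-Y_1^+$ is a subgradient of the norm $\gamma\|\cdot\|_*$ at $Z$, that is,

$$
\|Y_1^+\|_2\le\gamma,\qquad\gamma\|Z\|_*+\langle Y_1^+,Z\rangle=0 . \tag{10}
$$

The first term of (9) is nonnegative, so comparison with the zero matrix gives $\|R(X,Z)\|_F\le\|R(X,0)\|_F$. Since $G=\mathcal A_2(\hat X)$,

$$
\|D\|_F\le\rho\,\big(\|\mathcal A(X)\|_F+\|\mathcal A_2(\hat X)\|_F\big)\le2\rho\sigma r .
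$$

*Feasibility.* Let $\lambda_i$ be the eigenvalues of

$$
X^{1/2}\mathcal A^\dagger(Y^+)X^{1/2}=I+X^{1/2}\mathcal A^\dagger(D)X^{1/2}.
$$

Then

$$
\Big(\sum_i(\lambda_i-1)^2\Big)^{1/2}\le\|X\|_2\,\|\mathcal A^\dagger(D)\|_F\le\sigma r\|D\|_F\le2\rho\sigma^2r^2\le\tfrac23 . \tag{11}
$$

Hence every $\lambda_i\ge\frac13$. Together with (10), this shows that $Y^+$ is dual feasible.

*Progress.* For $t\ge\frac13$ we have $h(t)=\int_1^t\frac{s-1}{s}\,\mathrm ds\le\frac32(t-1)^2$. By (2), (10), and (11),

$$
\mathcal L_0(X,Z;Y^+)-J_d(Y^+)=\sum_i h(\lambda_i)\le\tfrac32\sigma^2r^2\|D\|_F^2\le\frac{\|D\|_F^2}{2\rho}.
$$

The function $\mathcal L_0(X,Z;\cdot)$ is affine with slope $D/\rho$, and by (2) it majorizes $J_d$ on the dual feasible set. Therefore

$$
J_d(W)\le\mathcal L_0(X,Z;Y^+)+\frac{\langle D,W-Y^+\rangle}{\rho}\le J_d(Y^+)+\frac{\|D\|_F^2+2\langle D,W-Y^+\rangle}{2\rho}.
$$

The last numerator equals $\|W-Y\|_F^2-\|W-Y^+\|_F^2$, which proves (5). ∎
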